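\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

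\begin{document}

\title{A state space isomorphism theorem for stationary affine diffusions\\ with applications to parameter estimation from a single yield}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine exactly what can be learned about a hidden affine diffusion by observing an affine function of its state. The state is a stationary, mean reverting affine diffusion on $\R_+^p\times\R^q$ in which every nonnegative factor has nonzero volatility. The numbers of factors and of observed series are arbitrary. The observed signal is the sum of a Gaussian part and an independent square root part. We prove that two such models generate the same signal if and only if their Gaussian parts have the same mean and covariance function and their square root parts, after removal of redundant factors, differ by a permutation of the nonnegative factors and a linear transformation of the others. This is the analogue of Kalman's isomorphism theorem, and it has no exceptional parameter values. It remains true for discrete observations with centered i.i.d.\ noise of unknown law, provided the drift has real eigenvalues or the time step is small relative to their imaginary parts. Under this condition, with Gaussian noise and a compact parameter set, the posterior concentrates on the models that are equivalent in this sense to the true one. For example, if the pricing and the historical dynamics agree, one noisy yield determines the number of distinct factors and all parameters of a multi-factor Cox-Ingersoll-Ross model.
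\smallskip\\
{\sl keywords:} affine process, state space model, identifiability, minimal realization, Riccati equation, posterior consistency
\end{abstract}

\section{Introduction}

We first describe the question and what is known about it. Then we summarize our results and give the plan of the paper.

\subsection{Problem description and background}

In an affine term structure model the yields are affine functions of a latent diffusion, and they are observed with noise at discrete times. He, Khedher and Spreij \cite{HKS} combine a Kalman filter with a particle filter to approximate the posterior distribution of the parameters of such a model. Their theorem compares the algorithm with the exact posterior after a fixed number of observations. Their experiments address a more basic question, namely whether the estimates approach the true parameters as data accumulate. No algorithm can achieve this unless the law of the observations determines the parameters. General consistency theorems for partially observed models either assume this or conclude only convergence to the set of parameters that generate the true law, see \cite{DOR} and, for affine models, \cite{KR}. The problem is to find that set.

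For linear systems the answer is classical. Kalman \cite{Kalman} showed that two minimal systems with the same input-output map differ by a linear change of the state. For Gaussian models driven by unobserved noise there is a further ambiguity in the diffusion matrix, which is the subject of stochastic realization theory \cite{LP}. It is also known that non-Gaussianity removes the phase ambiguity of a linear process \cite{LR}.

For affine models, Dai and Singleton \cite{DS} listed transformations that leave the observations unchanged and used them to define canonical forms. Identified parametrizations are given in \cite{CGJ} and, in the Gaussian case, in \cite{HW,JSZ}. These works use a cross-section of yields that is rich enough to recover the state, in \cite{CGJ} with the help of quadratic covariations. Affine processes that remain partly hidden have been studied for filtering \cite{BH,GT} and for the estimation of a jump density \cite{Bel}. To our knowledge, the observationally equivalent models have not been classified when there are several hidden volatility factors and an arbitrary observation matrix.

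The difficulty is that even a continuous record without noise need not reveal the state. If one observes the sum of $p$ interacting square root factors with equal volatility coefficients, the quadratic variation only returns the integral of that same sum. The drift has $p^2+p$ parameters, while the mean and the covariance function contain at most $2p+1$ numbers. Nonlinear realization theory \cite{Sussmann} does not settle the matter either. It concerns systems with known inputs, and it gives uniqueness only up to a nonlinear change of coordinates.

\subsection{Contribution}

We solve the problem for stationary, mean reverting affine diffusions on $\R_+^p\times\R^q$ whose nonnegative factors all have nonzero volatility. This class contains the Cox-Ingersoll-Ross (CIR), Hull-White and stochastic volatility examples of \cite{HKS}. The observed signal splits into a Gaussian part and an independent square root part, and the latter can be made \emph{minimal} by linear algebra.

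The main result is Theorem~\ref{thm:iso}. Two models in this class, possibly of different dimensions, generate the same signal if and only if their Gaussian parts have the same mean and covariance function and their minimal square root parts are isomorphic. So the only sources of non-identifiability are redundant factors, the obvious changes of coordinates, and the classical Gaussian ambiguity. In the example above, all $p^2+p$ drift parameters are determined up to relabeling of the factors, as soon as the constant drift is positive and the column sums of the drift matrix are distinct.

The theorem has three statistical consequences.
\begin{enumerate}
\item The same classification holds for equidistant observations with centered i.i.d.\ noise of unknown law, and finitely many moments suffice (Theorem~\ref{thm:discrete}). The time step is arbitrary if the drift has real eigenvalues. Otherwise it has to lie below a threshold that we do not compute.
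\item Under the same condition on the time step, with Gaussian noise and a compact parameter set, the exact posterior concentrates on this explicit equivalence class, for every true parameter in the support of the prior (Theorem~\ref{thm:posterior}).
\item One noisy yield determines the whole term structure model, among models that are minimal for this yield, have no Gaussian part and have a triangular drift matrix for the nonnegative factors (Proposition~\ref{prop:yield}). Here the condition on the time step is in force, and the data are generated under the pricing measure, as in \cite{HKS}.
\end{enumerate}
We show by examples that neither the assumption on the volatilities nor the one on the time step can be omitted. We also give an identified model in which the Kalman likelihood is blind to two parameters, however small the time step is.

The proof treats the Riccati equation as a control system. Several of its tools are standard: the comparison of two realizations through their product and the use of iterated Lie derivatives \cite{Fliess,Sussmann}, and the production of constant vector fields by repeated brackets with a polynomial field \cite{JK}. A rigidity theorem in the same spirit is known for recurrent neural networks \cite{AS}, under assumptions that exclude a quadratic nonlinearity. The new step is Lemma~\ref{lem:brackets}. It uses the positivity conditions on the parameters and the mean reversion to separate the drift from the diffusion coefficients, which the brackets mix.

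\subsection{Organization of the paper}

Section~\ref{sec:setup} introduces the model, and Section~\ref{sec:minimal} explains how redundant factors are removed. Section~\ref{sec:ident} contains the isomorphism theorem and its discrete time version. The posterior is studied in Section~\ref{sec:posterior}. Section~\ref{sec:examples} treats term structure models and counterexamples, and Section~\ref{sec:conclusion} concludes. The Appendix recalls the facts on affine diffusions that we use.

\subsection{Notation}

We write $|\cdot|$ for the $\ell^1$-norm and $\xi\circ\xi'$ for the coordinatewise product of two vectors. For $I\subset\{1,\dots,p\}$, the vector $\one_I$ is the indicator of $I$, and $\R^I$ is the space of vectors supported in $I$. The derivative of a function $\Gamma$ along a vector field $w$ is $w\Gamma$, and the flow of $w$ is $\e^{sw}$. The Lie bracket is $[w,w']=(Dw')w-(Dw)w'$, and $\ad w=[w,\cdot\,]$. Vectors are identified with constant vector fields.

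\section{Set up and background on affine state space models}\label{sec:setup}

In this section we write the model in a normal form and express the law of the signal through the Riccati equation.

\subsection{State space model}

The state $X=(x,z)$ takes values in $\R_+^p\times\R^q$, where $p,q\ge0$ and $d=p+q$. With the convention $x^{(0)}=1$, it solves
\begin{align}
\ud x_t^{(i)}&=(b+Bx_t)_i\,\ud t+\sqrt{2x_t^{(i)}}\,\ud W_t^{(i)},\qquad i=1,\dots,p,\label{eq:x}\\
\ud z_t&=(Kx_t+Fz_t)\,\ud t+\sum_{i=0}^p\sqrt{2x_t^{(i)}}\,S_i^{1/2}\,\ud\tilde W_t^{(i)}.\label{eq:z}
\end{align}
The $W^{(i)}$ and $\tilde W^{(i)}$ are independent Brownian motions of dimension $1$ and $q$. The \emph{signal} and the \emph{observations}, both in $\R^L$, are
\begin{equation}\label{eq:y}
Y_t=h+HX_t=h+H_xx_t+H_zz_t,\qquad y_k=Y_{k\delta}+v_k,\quad k\ge1.
\end{equation}
The following assumption is in force throughout.

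\begin{assumption}\label{ass:model}
The entries of $b$ and the off-diagonal entries of $B$ are nonnegative, and $S_0,\dots,S_p$ are positive semidefinite. All eigenvalues of $B$ and $F$ have negative real part, and $X$ is stationary. The $v_k$ are i.i.d., have mean zero and are independent of $X$.
\end{assumption}

\noindent Every mean reverting affine diffusion on $\R_+^p\times\R^q$ whose first $p$ coordinates have nonzero volatility has this form after an affine change of the state, see Appendix~\ref{app:normal}.

\subsection{Riccati equation and the law of the signal}

Write the elements of $\R^d$ as $\psi=(\xi,\zeta)\in\R^p\times\R^q$. Let $S(\zeta,\zeta')\in\R^p$ have coordinates $\zeta^\top S_i\zeta'$, $i=1,\dots,p$. Define a commutative bilinear product and a linear map by
\[
\psi*\psi'=\bigl(\xi\circ\xi'+S(\zeta,\zeta'),\,0\bigr),\qquad M\psi=\bigl(B^\top\xi+K^\top\zeta,\,F^\top\zeta\bigr),
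\]
and put
\[
f(\psi)=\psi*\psi+M\psi,\qquad \varphi(\psi)=b^\top\xi+\zeta^\top S_0\zeta .
\]
The Riccati equation is $\dot\psi=f(\psi)$. We denote its flow by $\Psi_t$ and the columns of $H^\top$ by $g_1,\dots,g_L$. By Appendix~\ref{app:transform}, the function $\Lambda(\psi)=\log\E\exp(\psi^\top X_0)$ is analytic near zero, and
\begin{equation}\label{eq:Lambda}
\Lambda(\psi)=\int_0^\infty\varphi(\Psi_s(\psi))\,\ud s,\qquad f\Lambda=-\varphi .
\end{equation}
Given $t_1\le\dots\le t_r$ and small $u_1,\dots,u_r\in\R^L$, set
\begin{equation}\label{eq:recursion}
\psi_r=H^\top u_r,\qquad \psi_j=\Psi_{t_{j+1}-t_j}(\psi_{j+1})+H^\top u_j,\quad j=r-1,\dots,1.
\end{equation}
Successive conditioning with the transform formula \eqref{eq:transform} gives
\begin{equation}\label{eq:law}
\log\E\exp\Bigl(\sum_{j=1}^ru_j^\top Y_{t_j}\Bigr)=\sum_{j=1}^ru_j^\top h+\sum_{j=2}^r\int_0^{t_j-t_{j-1}}\varphi(\Psi_s(\psi_j))\,\ud s+\Lambda(\psi_1).
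\end{equation}
These functions determine the law of $Y$.

\subsection{Gaussian part and square root part}

We call $\cS=(b,B,K,F,S_1,\dots,S_p,H)$ the \emph{square root system} of the model. It carries the same information as $(*,M,b,g_1,\dots,g_L)$. Its signal $Y^{\cS}$, the \emph{square root part} of $Y$, is obtained by setting $h=0$ and $S_0=0$. The \emph{Gaussian part} of $Y$ is the stationary Gaussian process with mean $h$ and covariance function
\begin{equation}\label{eq:cov}
H_z\e^{tF}PH_z^\top,\quad t\ge0,\qquad\text{where } FP+PF^\top+2S_0=0 .
\end{equation}
The flow $\Psi_t$ does not depend on $(b,h,S_0)$, and \eqref{eq:law} is linear in this triple. Hence $Y$ has the law of the sum of independent copies of the two parts.

\section{Minimal square root systems}\label{sec:minimal}

A model can be too large in two ways. The signal may depend only on some linear combinations of the factors that form an affine process by themselves. Or some combination of the factors may be identically zero. The next definition excludes both.

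\begin{defn}
A subspace $V\subset\R^d$ is a \emph{subalgebra} if $V*V\subset V$, and it is \emph{invariant} if $MV\subset V$. A \emph{null ideal} is an invariant subspace $U$ such that $U*\R^d\subset U$ and $b^\top\xi=0$ for all $(\xi,\zeta)\in U$. A square root system is \emph{observable} if $\R^d$ is the only invariant subalgebra containing $g_1,\dots,g_L$. It is \emph{reachable} if $\{0\}$ is its only null ideal, and \emph{minimal} if it is observable and reachable.

Two square root systems are \emph{isomorphic} if the coefficients of one are obtained from those of the other by a permutation of the coordinates of $x$ and an invertible linear transformation of $z$.
\end{defn}

\noindent Equivalently, an isomorphism is a linear bijection $J$, acting by a permutation on $\xi$ and by an invertible matrix on $\zeta$, that carries $(*,M,b,g_l)$ to $(*',M',b',g_l')$. For $p=0$, observability is Kalman's rank condition.

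\begin{lem}\label{lem:subalgebra}
Every subalgebra has the form $V=A\times Z$, where $Z$ is a subspace of $\R^q$ and $A$ is spanned by the indicators of disjoint nonempty sets $I_1,\dots,I_r$, $r\ge0$. If $i\in\{1,\dots,p\}$ lies outside $I=I_1\cup\dots\cup I_r$, then $S_iZ=\{0\}$.
\end{lem}

\begin{proof}
The space $A=\{\xi:(\xi,0)\in V\}$ is closed under $\circ$. With $\xi$ it therefore contains every polynomial in $\xi$ without constant term, and in particular the indicator of $\{i:\xi_i=a\}$ for each $a\neq0$. The sets whose indicators lie in $A$ are closed under intersections and differences. So the minimal nonempty ones are disjoint, and their indicators span $A$.

Let $(\xi,\zeta)\in V$. Its square lies in $A\times\{0\}$, so $\xi_i^2+\zeta^\top S_i\zeta=0$ for $i\notin I$. As $S_i$ is positive semidefinite, this gives $\xi_i=0$ and $S_i\zeta=0$. Hence $(\xi,0)=(\one_I,0)*(\xi,\zeta)$ belongs to $V$, and so does $(0,\zeta)$.
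\end{proof}

\begin{lem}\label{lem:reduction}
Let $V$ be an invariant subalgebra containing $g_1,\dots,g_L$, and let $U$ be a null ideal. In suitable coordinates, the data induced by $(*,M,b,g_l)$ on $V$, and those induced on $\R^d/U$, are square root systems satisfying Assumption~\ref{ass:model}. Their signals have the same law as $Y^{\cS}$.
\end{lem}

\begin{proof}
On $V=A\times Z$ take the coefficients of $\one_{I_1},\dots,\one_{I_r}$ as the new $\xi$, and any coordinates on $Z$ as the new $\zeta$. Since $S$ maps $Z\times Z$ into $A$, all $S_i$ with $i\in I_j$ define the same positive semidefinite form on $Z$. This is the new $S_j$. The new $b_j$ is $b^\top\one_{I_j}\ge0$. For $j\ne j'$, the coefficient of $\one_{I_{j'}}$ in $B^\top\one_{I_j}$ is a sum of off-diagonal entries of $B$, so it is nonnegative.

Since $(\one_{\{i\}},0)*(\xi,\zeta)=(\xi_i\one_{\{i\}},0)$, a null ideal has the form $U=\R^I\times Z$. On the quotient take $(\xi_i)_{i\notin I}$ and coordinates on $\R^q/Z$. By Lemma~\ref{lem:subalgebra} the $S_i$ with $i\notin I$ define positive semidefinite forms on $\R^q/Z$. The new $b$ is a subvector of $b$, and the new $B$ is a principal submatrix of $B$.

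In both cases the eigenvalues of the new $M$ are eigenvalues of the old one. The trajectories in \eqref{eq:recursion} stay in $V$. They also project onto those of the quotient system, and $b^\top\xi$ depends only on this projection. So \eqref{eq:law}, with $h=0$ and $S_0=0$, is unchanged.
\end{proof}

\noindent A \emph{minimal realization} of $\cS$ is a minimal square root system whose signal has the law of $Y^{\cS}$. One can always be found as follows.

\begin{algorithm}[\textbf{minimal realization}]\label{alg}\mbox{}
\begin{enumerate}
\item Start from $V=\spn\{g_1,\dots,g_L\}$ and replace $V$ by $V+MV+\spn(V*V)$ until it stops growing. Restrict the system to $V$.
\item Start from $U=\{\psi:b^\top\xi=0\}$ and replace $U$ by $\{\psi\in U:M\psi\in U,\ \psi*\R^d\subset U\}$ until it stops shrinking. Pass to the quotient by $U$.
\item Repeat both steps until the dimension no longer decreases.
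\end{enumerate}
\end{algorithm}

\section{Identifiability analysis}\label{sec:ident}

We first study the Lie brackets of $f$ and the $g_l$. Next we show that equality of two signal laws forces a linear relation between the two Riccati flows. The isomorphism theorem then follows by linear algebra.

\subsection{Brackets}

A \emph{Lie module} is a set of polynomial vector fields on $\R^d$ that is closed under sums, Lie brackets and multiplication by polynomials.

\begin{lem}\label{lem:brackets}
For an observable square root system, every Lie module $\fm$ containing $f,g_1,\dots,g_L$ contains all constant vector fields.
\end{lem}

\begin{proof}
Let $\cC$ be the space of constant fields in $\fm$. For constants $c$ and $c'$,
\begin{equation}\label{eq:brackets}
[c,f](\psi)=2c*\psi+Mc,\qquad [c',[c,f]]=2c*c'.
\end{equation}
So $\cC$ is a subalgebra. Write $\cC=A\times Z$ and define $I$ as in Lemma~\ref{lem:subalgebra}. By observability it suffices to prove that $M\cC\subset\cC$.

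\emph{Step 1: a grading.} Write $\frac12B^\top\one_I=\rho+\nu$ with $\rho\in\R^I$ and $\nu\in\R^{I^c}$, and use the coordinates $\eta=\xi+\rho$ and $\zeta$. By \eqref{eq:brackets}, $\fm$ contains
\[
w=\tfrac12[(\one_I,0),f]=E+(\nu,0),\qquad\text{where } E=(\one_I\circ\eta,\,0).
\]
Each monomial vector field in $(\eta,\zeta)$ is an eigenvector of $\ad E$. Its eigenvalue, which we call its weight, is its degree in $(\eta_i)_{i\in I}$, reduced by one if it points in a direction $i\in I$.

On the finite dimensional space of fields of degree at most two, $\ad E$ is diagonalizable and $\ad(\nu,0)$ is nilpotent. They commute because $\nu$ vanishes on $I$. They are therefore the two parts of the Jordan decomposition of $\ad w$, and so they are polynomials in $\ad w$. The same is then true of the spectral projections of $\ad E$. All these operators thus preserve the fields of degree at most two in $\fm$. In particular the components $f_0$ and $f_{-1}$ of $f$ of weight $0$ and $-1$ belong to $\fm$, and so does
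\[
[(\nu,0),[(\nu,0),f]]=(2\nu\circ\nu,\,0).
\]
Hence $\nu\circ\nu\in A\subset\R^I$, which forces $\nu=0$. For $j\notin I$, the number $2\nu_j=\sum_{i\in I}B_{ij}$ is a sum of nonnegative terms. All of them vanish, so
\begin{equation}\label{eq:BI}
B^\top\R^I\subset\R^I .
\end{equation}

\emph{Step 2: $I=\{1,\dots,p\}$ and $Z=\R^q$.} By \eqref{eq:BI}, the components of $f$ in the directions $j\notin I$ and in the $\zeta$-directions do not involve $(\eta_i)_{i\in I}$. So $f_0$ agrees with $f$ in these directions. Its component in a direction $i\in I$ is $\sum_{j\in I}B_{ji}\eta_j-2\rho_i\eta_i$, which does not involve $\zeta$. Let $c\in Z$. Since $S_jc=0$ for $j\notin I$,
\[
[(0,c),f_0]=\bigl(\one_{I^c}\circ K^\top c,\ F^\top c\bigr).
\]
This field is constant, so it lies in $A\times Z$. Hence $K^\top c\in\R^I$ and $F^\top c\in Z$. Together with \eqref{eq:BI} and Lemma~\ref{lem:subalgebra}, this shows that $\R^I\times Z$ is an invariant subalgebra. It contains $\cC$, and hence the $g_l$. By observability it equals $\R^d$.

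\emph{Step 3: the coefficients of $f$.} Put $\hat B=B^\top-2\diag(\rho)$ and $a=\rho\circ\rho-B^\top\rho$. By Step 2,
\[
f=(\eta\circ\eta,\,0)+f_0+f_{-1},\qquad f_0=(\hat B\eta,\,F^\top\zeta),\qquad f_{-1}=\bigl(a+K^\top\zeta+S(\zeta,\zeta),\,0\bigr).
\]
Taking brackets of elements of $A\times\{0\}$ with $f_0$ gives $\hat BA\subset A$. Since $A\times\R^q$ is a subalgebra, $S$ takes values in $A$. So $(S(\zeta,\zeta),0)$ is a combination of elements of $\cC$ with polynomial coefficients, and $(a+K^\top\zeta,0)\in\fm$. Its brackets with the fields $(0,c)$ show that $K^\top\R^q\subset A$. We can then subtract $(K^\top\zeta,0)$ in the same way, and find that $a\in A$.

\emph{Step 4: $\rho\in A$.} By Step 3, $f$ is tangent to the affine subspace $\{\eta\in A,\ \zeta=0\}$, which is therefore preserved by the flow. This subspace contains the point with $\xi=-\rho-\lambda\one_I$, whose coordinates $\xi_i$ are negative for large $\lambda$. The solution starting there satisfies
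\[
\dot\xi=B^\top\xi+\xi\circ\xi=\bigl(B^\top+\diag(\xi)\bigr)\xi .
\]
The off-diagonal entries of $B$ are nonnegative. So the second form of the equation gives $\xi(t)\le0$, and the first gives $\xi(t)\ge\e^{tB^\top}\xi(0)$. Hence the solution is global and tends to zero. As the subspace is closed, it contains the point $\xi=0$, that is, $\rho\in A$.

It follows that $B^\top=\hat B+2\diag(\rho)$ preserves $A$. Since also $K^\top\R^q\subset A$, the space $\cC=A\times\R^q$ is invariant.
\end{proof}

\subsection{Comparison of two models}

Formula \eqref{eq:law} involves the function $\Lambda$, which is not observed. The next lemma will show that a difference between two such functions cannot compensate for a difference in $b$.

\begin{lem}\label{lem:cohomology}
Consider an observable square root system and a function $\Gamma$ that is analytic near $0\in\R^d$. Suppose that
\begin{enumerate}
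\item $f\Gamma=\beta^\top\xi+\zeta^\top\Sigma\zeta$ for some vector $\beta$ and some matrix $\Sigma$;
\item for each $l$ and each finite sequence $w_1,\dots,w_r$ in $\{f,g_1,\dots,g_L\}$, the value of $g_l\Gamma$ at $\e^{s_rw_r}\cdots\e^{s_1w_1}(0)$ is the same for all sufficiently small $s_1,\dots,s_r\ge0$.
\end{enumerate}
Then $\beta=0$.
\end{lem}

\begin{proof}
Let $\mathcal I$ be the set of analytic germs $\chi$ at zero such that $(w_1\cdots w_r\chi)(0)=0$ for all such sequences, including the empty one. By the Leibniz rule $\mathcal I$ is an ideal. So the polynomial vector fields that map $\mathcal I$ into itself form a Lie module, and this module contains $f$ and the $g_l$. By Lemma~\ref{lem:brackets}, $\mathcal I$ is closed under partial derivatives. Its elements vanish at zero, so $\mathcal I=\{0\}$. Differentiating the second hypothesis once in each $s_j$ at zero shows that $g_l\Gamma-(g_l\Gamma)(0)\in\mathcal I$. Thus $g_l\Gamma$ is constant.

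The polynomial vector fields $w$ for which $w\Gamma$ is a polynomial also form a Lie module, since $[w,w']\Gamma=w(w'\Gamma)-w'(w\Gamma)$. It contains $f$ and the $g_l$. By Lemma~\ref{lem:brackets} all partial derivatives of $\Gamma$ are polynomials, and so is $\Gamma$.

Suppose that $\Gamma$ has degree $m\ge1$ in $\xi$, and let $\Gamma_m$ be its part of that degree. The part of $f\Gamma$ of degree $m+1\ge2$ in $\xi$ is $\sum_i\xi_i^2\,\partial\Gamma_m/\partial\xi_i$, and it vanishes by the first hypothesis. So for fixed $\zeta$, $\Gamma_m$ is constant along the curves $t\mapsto(\xi_i/(1-t\xi_i))_{i\le p}$. If all $\xi_i<0$, the curve tends to zero, where $\Gamma_m$ vanishes. Then $\Gamma_m=0$ on an open set, a contradiction. Hence $\Gamma$ depends on $\zeta$ only. The same is then true of $f\Gamma$, and $\beta=0$.
\end{proof}

Now consider two models with the same $L$, and mark the objects of the second one by a prime. Their \emph{product system} on $\R^d\times\R^{d'}$ has the componentwise product, the linear map $M\oplus M'$ and the vectors $(g_l,g_l')$. After reordering the coordinates it is a square root system with $p+p'$ nonnegative factors. Let $V$ be its smallest invariant subalgebra containing all $(g_l,g_l')$.

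\begin{lem}\label{lem:relation}
If $Y$ and $Y'$ have the same law, then $b^\top\xi=b'^\top\xi'$ for all $(\psi,\psi')\in V$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reduction} the restriction of the product system to $V=A\times Z$ is a square root system, and it is observable by the choice of $V$. On $V$ put $\Gamma(\psi,\psi')=\Lambda(\psi)-\Lambda'(\psi')$. By \eqref{eq:Lambda} its derivative along $(f,f')$ is $\varphi'(\psi')-\varphi(\psi)$. This is the linear form $b'^\top\xi'-b^\top\xi$ on $A$ plus a quadratic form on $Z$.

Differentiate \eqref{eq:law} in the $l$-th coordinate of $u_1$. Among the $\psi_j$ only $\psi_1$ depends on $u_1$, so the equality of the laws gives
\[
h_l+(g_l\Lambda)(\psi_1)=h_l'+(g_l'\Lambda')(\psi_1').
\]
Thus the derivative of $\Gamma$ along $(g_l,g_l')$ equals $h_l'-h_l$ at every point $(\psi_1,\psi_1')$ produced by \eqref{eq:recursion}. Zero time gaps and zero vectors $u_j$ are allowed there. So these points include all those in the second hypothesis of Lemma~\ref{lem:cohomology}, and that lemma gives the claim.
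\end{proof}

\subsection{The isomorphism theorem}

\begin{thm}\label{thm:iso}
Consider two models of the form \eqref{eq:x}--\eqref{eq:y}, with the same $L$ and arbitrary state dimensions, that satisfy Assumption~\ref{ass:model}. The signals $(Y_t)_{t\ge0}$ and $(Y_t')_{t\ge0}$ have the same law if and only if
\begin{enumerate}
\item their Gaussian parts have the same mean and covariance function, and
\item the minimal realizations of their square root systems are isomorphic.
\end{enumerate}
In particular, a minimal realization is unique up to isomorphism, and it has the smallest dimension among all square root systems with the same signal law.
\end{thm}

\begin{proof}
The two conditions are sufficient, because $Y$ has the law of the independent sum of its two parts.

Conversely, suppose that the laws agree. The trajectories of the product system in \eqref{eq:recursion} stay in $V$. By Lemma~\ref{lem:relation}, the terms of \eqref{eq:law} that contain $b$, including those in $\Lambda$, are the same for both models. So the square root parts have the same law. Subtracting these terms shows that the Gaussian parts have the same law as well.

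It remains to prove that two minimal square root systems with the same signal law are isomorphic. Let $V$ now belong to their product system. The projection of $V$ to $\R^d$ is an invariant subalgebra containing the $g_l$, so it equals $\R^d$. Consider the invariant subspace $U=\{\psi:(\psi,0)\in V\}$. Given $\psi\in U$ and $\tilde\psi\in\R^d$, choose $\tilde\psi'$ with $(\tilde\psi,\tilde\psi')\in V$. The product of this pair with $(\psi,0)$ is $(\psi*\tilde\psi,0)$, so $\psi*\tilde\psi\in U$. By Lemma~\ref{lem:relation}, $b^\top\xi=0$ on $U$. Thus $U$ is a null ideal, and $U=\{0\}$.

The same holds with the two systems interchanged. So $V$ is the graph of a linear bijection $J\colon\R^d\to\R^{d'}$. It carries $*$, $M$ and $g_l$ to $*'$, $M'$ and $g_l'$ by the definition of $V$, and $b$ to $b'$ by Lemma~\ref{lem:relation}. By Lemma~\ref{lem:subalgebra}, $V=A\times Z$, so $J$ acts separately on $\xi$ and on $\zeta$. On $\xi$ it is a linear bijection that preserves $\circ$. It therefore permutes the minimal nonzero idempotents, which are the unit vectors. Hence $J$ is an isomorphism. The statement about the dimension follows because Algorithm~\ref{alg} never increases it.
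\end{proof}

\begin{cor}\label{cor:parameters}
Suppose that both square root systems are minimal. Then the signals have the same law if and only if, after an isomorphism, all coefficients other than $S_0$ agree and
\[
S_0'-S_0=F\Pi+\Pi F^\top\quad\text{for a symmetric matrix $\Pi$ with }\Pi H_z^\top=0 .
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:iso} we may assume that $\cS=\cS'$ and $h=h'$, and it remains to compare the functions \eqref{eq:cov}. Let $Z$ be the span of the columns of all $(F^\top)^jH_z^\top$, $j\ge0$. Then $\R^p\times Z$ is an invariant subalgebra containing the $g_l$, so $Z=\R^q$. Hence the covariance functions agree if and only if $(P-P')H_z^\top=0$. Finally, $\Pi=(P-P')/2$ is the unique solution of $F\Pi+\Pi F^\top=S_0'-S_0$.
\end{proof}

\subsection{Discrete and noisy observations}

\begin{thm}\label{thm:discrete}
For all $d$ and $L$ there are positive integers $n$ and $m$ with the following property. Consider two models with $L$ observed series and state dimension at most $d$ that satisfy Assumption~\ref{ass:model}. Suppose that for both of them
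\begin{equation}\label{eq:sampling}
\delta\,|\mathrm{Im}\,\lambda|<\pi/n\quad\text{for every eigenvalue $\lambda$ of $B$ and of $F$}.
\end{equation}
Then $Y$ and $Y'$ have the same law as soon as the moments
\begin{equation}\label{eq:moments}
\E\bigl[y_{k_1}^{(l_1)}\cdots y_{k_r}^{(l_r)}\bigr],\qquad r\le n,\quad k_1=1,\quad 1\le k_{j+1}-k_j\le m,\quad 1\le l_j\le L,
\end{equation}
agree. Moreover, $(y_k)$ and $(y_k')$ have the same law if and only if the two conditions of Theorem~\ref{thm:iso} hold and $v_1$ and $v_1'$ have the same law.
\end{thm}

\noindent For real eigenvalues, \eqref{eq:sampling} holds for every $\delta>0$. The use of Hilbert's basis theorem below is familiar from polynomial systems theory \cite{Sontag}.

\begin{proof}
Let $\cP_r$ be the space of polynomials of degree at most $r$ in the state. The generator $\cL$ of $X$ preserves $\cP_r$, and the transition semigroup acts there as $\e^{t\cL}$, see \cite{CKT}. All terms of $\cL$ other than the linear drift lower the degree. So the eigenvalues of $\cL$ on $\cP_r$ are sums of at most $r$ eigenvalues of $M$, and $\cL$ is invertible on $\cP_r/\cP_0$. Let $\mathcal H_l$ denote multiplication by $h_l+g_l^\top X$, and let $\langle\cdot\rangle$ denote the stationary expectation. With $s_j=t_{j+1}-t_j\ge0$,
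\begin{equation}\label{eq:words}
\E\bigl[Y_{t_1}^{(l_1)}\cdots Y_{t_r}^{(l_r)}\bigr]=\bigl\langle\mathcal H_{l_1}\e^{s_1\cL}\mathcal H_{l_2}\cdots\e^{s_{r-1}\cL}\mathcal H_{l_r}1\bigr\rangle .
\end{equation}
This is an entire function of $(s_1,\dots,s_{r-1})$. Apply Cramer's rule to the equations $\langle\cL Q\rangle=0$, $Q\in\cP_r$, and $\langle1\rangle=1$. It shows that each Taylor coefficient of \eqref{eq:words} is a rational function of the parameters, with a denominator that does not vanish under Assumption~\ref{ass:model}.

Fix $(p,q)$ and $(p',q')$. The equality of one Taylor coefficient for the two models is then a polynomial equation in their parameters. By Hilbert's basis theorem, finitely many of these equations imply all of them. There are finitely many choices of $(p,q,p',q')$. So there is an $n$ such that equality of the functions \eqref{eq:words} for $r\le n$ implies their equality for all $r$. Since the signals have exponential moments, it implies equality of their laws.

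As the noise is centered and the $k_j$ are distinct, \eqref{eq:moments} is the value of \eqref{eq:words} at $s_j=(k_{j+1}-k_j)\delta$. Let $r\le n$ and $m=2\binom{d+n}{n}$. In each variable $s_j$, the difference of the two functions \eqref{eq:words} solves a linear differential equation with constant coefficients of order at most $m$. Its characteristic roots $\mu$ are the eigenvalues of $\cL$ and $\cL'$ on $\cP_n$. By \eqref{eq:sampling} they satisfy $\delta|\mathrm{Im}\,\mu|<\pi$, so distinct roots give distinct numbers $\e^{\mu\delta}$. By the confluent Vandermonde determinant, a solution that vanishes at $\delta,2\delta,\dots,m\delta$ is identically zero. Applying this to one variable at a time proves the first claim.

If the observations have the same law, then so do the signals, and Theorem~\ref{thm:iso} applies. The characteristic function of $Y_\delta$ is real analytic, hence nonzero on a dense set. Dividing that of $y_1$ by it shows that the laws of the noise agree. The converse is immediate.
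\end{proof}

\section{Convergence analysis of the posterior distribution}\label{sec:posterior}

We now let the model depend on a parameter $\theta\in\Theta$ with prior $\mu_0$, and study the exact posterior $\mu_k(\ud\theta)\propto p_\theta(y_{1:k})\,\mu_0(\ud\theta)$. We follow the method of Schwartz \cite{Schwartz}. It requires a bound on relative entropies and exponentially powerful tests, and we derive both from a coupling.

\begin{assumption}\label{ass:bayes}
The metric space $\Theta$ is a finite union of disjoint compact pieces. On each piece $p$ and $q$ are fixed, and the coefficients of \eqref{eq:x}--\eqref{eq:y} are continuous in $\theta$. The noise is $N(0,R_\theta)$, where $R_\theta$ is positive definite and continuous in $\theta$. Assumption~\ref{ass:model} and condition \eqref{eq:sampling}, with $d$ the largest state dimension, hold for every $\theta$.
\end{assumption}

\noindent Thus the number of factors may be unknown. Below, $C$ and $c$ are positive constants that do not depend on $\theta$, and $\varepsilon(\theta,\theta')$ is a continuous function that vanishes for $\theta=\theta'$. They may change from line to line. By compactness $\|\e^{tM}\|\le C\e^{-ct}$. By Appendix~\ref{app:transform}, the stationary laws then have a uniformly bounded exponential moment.

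\subsection{Coupling}

\begin{lem}\label{lem:coupling}
Let $\theta$ and $\theta'$ lie in the same piece. Let $X$ and $X'$ be the corresponding solutions driven by the same Brownian motions, where $X'$ is stationary and $X$ has an arbitrary integrable initial value. Then
\[
\E|Y_t-Y_t'|\le C\e^{-ct}(1+\E|X_0|)+\varepsilon(\theta,\theta').
\]
\end{lem}

\begin{proof}
Since $|\sqrt a-\sqrt{a'}|^2\le|a-a'|$, the local time of $x^{(i)}-x'^{(i)}$ at zero vanishes \cite[Chapter IX, Section 3]{RY}. By Tanaka's formula, the functions $\Delta_i(t)=\E|x_t^{(i)}-x_t'^{(i)}|$ satisfy $\dot\Delta_i\le(B\Delta)_i+\varepsilon(\theta,\theta')$ almost everywhere. As $\e^{tB}$ has nonnegative entries,
\[
|\Delta(t)|\le C\e^{-ct}(1+\E|X_0|)+\varepsilon(\theta,\theta').
\]
Now apply variation of constants with $\e^{tF}$ to $z-z'$. The remaining drift at time $s$ has first moment at most $C|\Delta(s)|+\varepsilon(\theta,\theta')$. The difference of the diffusion coefficients has second moment bounded in the same way. By the It\^o isometry,
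\[
\E|z_t-z_t'|\le C\e^{-ct}\,\E|z_0-z_0'|+C\bigl(a_t+\sqrt{a_t}\bigr),\qquad a_t=\int_0^t\e^{-c(t-s)}\bigl(|\Delta(s)|+\varepsilon(\theta,\theta')\bigr)\,\ud s .
\]
The claim follows after adjusting $C$, $c$ and $\varepsilon$.
\end{proof}

\subsection{Tests}

\begin{lem}\label{lem:tests}
Let $\chi$ be a bounded Lipschitz function of $r$ consecutive observations. Then $\bar\chi(\theta)=\E_\theta\chi(y_{1:r})$ is continuous in $\theta$. For every $\epsilon>0$ there are statistics $T_k=T_k(y_{1:k})$ such that
\[
\sup_{\theta\in\Theta}\pp_\theta\bigl(|T_k-\bar\chi(\theta)|>\epsilon\bigr)\le C\e^{-ck}.
\]
\end{lem}

\begin{proof}
Continuity follows from Lemma~\ref{lem:coupling} with both processes stationary and $t\to\infty$, and from the continuity of $R_\theta^{1/2}$.

Take a block length $\ell\ge r$ and put $N=\lfloor k/\ell\rfloor$. Let $\chi_j=\chi(y_{j\ell-r+1:j\ell})$, and let $T_k$ be the average of $\chi_1,\dots,\chi_N$. Write $\hat X_j=X_{j\ell\delta}$, and let $\mathcal F_j$ be generated by the state and the noise up to time $j\ell\delta$. Lemma~\ref{lem:coupling} with $\theta'=\theta$ gives
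\begin{equation}\label{eq:bias}
\bigl|\E_\theta[\chi_j\mid\mathcal F_{j-1}]-\bar\chi(\theta)\bigr|\le C\e^{-c\ell}\bigl(1+|\hat X_{j-1}|\bigr).
\end{equation}
Fix a small $a>0$ and sum \eqref{eq:transform} over $\psi\in\{-a,a\}^d$. For all large $\ell$ this gives
\[
\E_\theta\bigl[\e^{a|\hat X_j|}\mid\mathcal F_{j-1}\bigr]\le C_1\e^{a|\hat X_{j-1}|/2},\qquad \E_\theta\,\e^{a|\hat X_0|}\le C_1,
\]
with $C_1$ independent of $\ell$ and $\theta$. By iteration, $\E_\theta\exp(\frac a2\sum_{j=0}^{N-1}|\hat X_j|)\le C_1^N$. So the average of $|\hat X_0|,\dots,|\hat X_{N-1}|$ exceeds $C_2=2(1+\log C_1)/a$ with probability at most $\e^{-N}$. Choose $\ell$ so large that $C\e^{-c\ell}(1+C_2)\le\epsilon/2$ for the constants in \eqref{eq:bias}. The Azuma-Hoeffding inequality for the bounded martingale differences $\chi_j-\E_\theta[\chi_j\mid\mathcal F_{j-1}]$ completes the proof.
\end{proof}

\subsection{Convergence of the posterior}

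\begin{thm}\label{thm:posterior}
Suppose that Assumption~\ref{ass:bayes} holds and that $\theta_0$ lies in the support of $\mu_0$. Let $\Theta_0$ be the set of all $\theta$ such that $R_\theta=R_{\theta_0}$ and the models $\theta$ and $\theta_0$ satisfy the two conditions of Theorem~\ref{thm:iso}. Then $\mu_k(O)\to1$ in $\pp_{\theta_0}$-probability for every open set $O\supset\Theta_0$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:discrete}, for each $\theta\notin O$ there is a bounded Lipschitz function $\chi$ with $\bar\chi(\theta)\neq\bar\chi(\theta_0)$. By continuity and compactness, finitely many such functions separate all of $\Theta\setminus O$ from $\theta_0$ by a positive margin. Lemma~\ref{lem:tests} then provides events $\Omega_k$, determined by $y_{1:k}$, and a constant $c_0>0$ such that
\[
\pp_{\theta_0}(\Omega_k)\to1,\qquad\sup_{\theta\notin O}\pp_\theta(\Omega_k)\le C\e^{-3c_0k}.
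\]
Put $\lambda_k(\theta)=p_\theta(y_{1:k})/p_{\theta_0}(y_{1:k})$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:numerator}
\pp_{\theta_0}\Bigl(\int_{\Theta\setminus O}\lambda_k\,\ud\mu_0>\e^{-2c_0k}\Bigr)\le\pp_{\theta_0}(\Omega_k^c)+C\e^{-c_0k}\to0 .
\end{equation}

For $\theta$ near $\theta_0$, couple the two stationary signals as in Lemma~\ref{lem:coupling}. Their third moments are bounded, so the Cauchy-Schwarz inequality gives $\E|Y_t-Y_t'|^2\le C\e^{-ct}+\varepsilon(\theta_0,\theta)$. Given the signals, the observations are independent and Gaussian. By the joint convexity of relative entropy,
\[
\E_{\theta_0}[-\log\lambda_k(\theta)]\le C+k\,\varepsilon(\theta_0,\theta).
\]
Since $\E_{\theta_0}(\log\lambda_k)^+\le\E_{\theta_0}\lambda_k=1$, the same bound holds for $(\log\lambda_k)^-$ with a larger $C$. Given $\epsilon>0$, let $O'$ be a neighborhood of $\theta_0$ on which $\varepsilon(\theta_0,\theta)\le\epsilon$. Jensen's inequality for $\mu_0(\,\cdot\mid O')$ and Markov's inequality yield
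\[
\pp_{\theta_0}\Bigl(\int_\Theta\lambda_k\,\ud\mu_0<\mu_0(O')\,\e^{-c_0k}\Bigr)\le\frac{C+k\epsilon}{c_0k}.
\]
As $\mu_0(O')>0$ and $\epsilon$ is arbitrary, this and \eqref{eq:numerator} show that $\mu_k(\Theta\setminus O)\to0$ in probability.
\end{proof}

\begin{remark}
Consistent estimation is also possible online with a fixed number of running averages. The sampled chain has a unique invariant law, so the empirical versions of the moments \eqref{eq:moments} converge almost surely. These moments are continuous in $\theta$. Under Assumption~\ref{ass:bayes}, a least squares fit to them therefore converges almost surely to the set of parameters that satisfy the two conditions of Theorem~\ref{thm:iso} with $\theta_0$.
\end{remark}

\section{Results on affine term structure models}\label{sec:examples}

We now take a yield as the signal and return to the models of \cite{HKS}. For Gaussian models, such as the two factor Hull-White model, Theorem~\ref{thm:iso} reduces to the comparison of means and covariances. So we concentrate on $S_0=0$.

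\subsection{Calibration to a single yield}

Let the short rate be $r_t=r_*+\gamma^\top X_t$, and let bonds be priced under the measure that generates the data. Fix a maturity $\tau>0$ and suppose that the equations
\begin{equation}\label{eq:bond}
\dot\psi=f(\psi)-\gamma,\qquad\dot\phi=\varphi(\psi)-r_*,\qquad\psi(0)=0,\quad\phi(0)=0
\end{equation}
have a solution on $[0,\tau]$. The yield with maturity $\tau$ is then $Y_t=-(\phi(\tau)+\psi(\tau)^\top X_t)/\tau$, see \cite[Section 4]{FM}.

\begin{prop}\label{prop:yield}
Consider two such models with $S_0=0$ and triangular $B$ that satisfy Assumption~\ref{ass:model} and \eqref{eq:sampling}. Suppose that both are minimal when the signal is the yield with maturity $\tau$. If the noisy observations of this yield have the same law in both models, then the models are related by an isomorphism that preserves the short rate. Hence they give the same bond prices at all maturities.
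\end{prop}

\begin{proof}
By Theorem~\ref{thm:discrete} we may assume that $f$, $\varphi$, $\psi(\tau)$ and $\phi(\tau)$ are the same in both models. The $\zeta$-component of $\psi(\tau)$ is $-\int_0^\tau\e^{sF^\top}\ud s$ applied to the $\zeta$-component of $\gamma$. This matrix is invertible, because the eigenvalues of $F$ have negative real part. So $\gamma$ and $\gamma'$ have the same $\zeta$-component, and so do the two solutions of \eqref{eq:bond}.

Order the coordinates so that the equation for $\xi_i$ involves only $\xi_1,\dots,\xi_i$ and $\zeta$. Suppose that $i$ is the first index with $\gamma_i\neq\gamma_i'$. Then $\Delta=\xi_i-\xi_i'$ solves
\[
\dot\Delta=(B_{ii}+\xi_i+\xi_i')\Delta-(\gamma_i-\gamma_i'),\qquad\Delta(0)=0 .
\]
Hence $\Delta(\tau)\ne0$, a contradiction. So $\gamma=\gamma'$, and the equality of the values $\phi(\tau)$ gives $r_*=r_*'$.
\end{proof}

\subsection{Multi-factor CIR model}

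Let the short rate be a sum of $p$ independent CIR processes with positive speeds $\alpha_i$, means $\beta_i$ and volatilities $\sigma_i$. Two factors with the same pair $(\alpha_i,\sigma_i)$ add up to a single CIR process, so we assume that these pairs are distinct. In the normal form,
\[
q=0,\qquad B=-\diag(\alpha),\qquad b_i=2\alpha_i\beta_i/\sigma_i^2,\qquad\gamma_i=\sigma_i^2/2 .
\]
A nonzero null ideal would contain a unit vector, so the system is reachable. Let $g$ be the vector of loadings of a yield. Its $i$-th entry is positive and, by the last proof, an injective function of $\sigma_i$ for fixed $\alpha_i$. So $g$ and $Mg=-\alpha\circ g$ together separate any two coordinates, and the system is observable by Lemma~\ref{lem:subalgebra}. Thus one noisy yield, at any maturity and any time step, determines $p$ and all $3p$ parameters up to the order of the factors.

The factors may also interact. Let $q=0$ and $Y=x^{(1)}+\dots+x^{(p)}$, where all $b_i>0$ and $B$ has distinct column sums. Then $g$ is the vector of ones and $Mg$ has distinct entries, so the system is minimal. Among such models the law of $Y$ determines $b$ and $B$ up to a permutation. This is the example from the introduction.

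\subsection{Hull-White model with stochastic volatility}

Consider the model of \cite[Section 6.3]{HKS},
\begin{align*}
\ud V_t&=\alpha_1(0.1-V_t)\,\ud t+\sigma_1\sqrt{V_t}\,\ud W_t^{(1)},\\
\ud r_t&=\alpha_2(\beta-r_t)\,\ud t+\sigma_2\sqrt{V_t}\,\bigl(\rho\,\ud W_t^{(1)}+\sqrt{1-\rho^2}\,\ud W_t^{(2)}\bigr),
\end{align*}
with $\alpha_i,\sigma_i>0$ and $|\rho|<1$. Put $x=2V/\sigma_1^2$ and $r=r_*+\frac12\rho\sigma_1\sigma_2x+z$ for a suitable constant $r_*$. This gives the normal form with $S_0=0$ and
\[
b=0.2\,\alpha_1/\sigma_1^2,\qquad B=-\alpha_1,\qquad F=-\alpha_2,\qquad S_1=\tfrac14(1-\rho^2)\sigma_1^2\sigma_2^2 .
\]
Since $b>0$ and $S_1>0$, the system is reachable. The short rate and every yield have a nonzero loading on $z$, so $g$ and $g*g$ span $\R^2$, and the system is observable. An isomorphism that preserves the short rate cannot rescale $z$. By Proposition~\ref{prop:yield}, any one noisy yield for which \eqref{eq:bond} is solvable determines the four numbers above, the product $\rho\sigma_1\sigma_2$ and $\beta=\E r_t$. Hence it determines all six parameters.

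The Kalman likelihood need not inherit this. Fix $\rho=0$ and observe the short rate with Gaussian noise. The five remaining parameters are identified, and under Assumption~\ref{ass:bayes} the exact posterior concentrates at their true values. Now run the Kalman filter with $V$ replaced by its current estimate in the diffusion coefficients. Start it, as in \cite{HKS}, from the estimate $0.1$ for $V$ and a fixed diagonal covariance. The covariance stays diagonal, the gain for $V$ is zero, and the estimate of $V$ stays at $0.1$. The resulting likelihood does not depend on $(\alpha_1,\sigma_1)$. Under a product prior, its posterior for this pair equals the prior for all $k$ and $\delta$. So the error of the Gaussian approximation does not vanish uniformly in $k$ as $\delta\to0$.

\subsection{Necessity of the assumptions}

\begin{example}[\textbf{a nonnegative factor without volatility}]
Replace \eqref{eq:x} by
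\[
\ud x_t^{(1)}=(1-x_t^{(1)})\,\ud t+\sqrt{2x_t^{(1)}}\,\ud W_t,\qquad\ud x_t^{(2)}=(x_t^{(1)}-x_t^{(2)})\,\ud t .
\]
Take $q=2$, $K=0$, $F=-\diag(1,2)$, $S_0=0$, $S_1=\diag(1,1)$, $S_2=\diag(1,2)$ and $Y=z^{(1)}+z^{(2)}$. The Riccati equations are
\[
\dot\xi_1=\xi_1^2-\xi_1+\xi_2+\zeta^\top S_1\zeta,\qquad\dot\xi_2=-\xi_2+\zeta^\top S_2\zeta,\qquad\dot\zeta=F\zeta .
\]
Define the symmetric matrix $\Pi$ by $\zeta^\top\Pi\zeta=\epsilon(\zeta_1-\zeta_2)^2$ with a small $\epsilon\ne0$. The substitution $\xi_2\mapsto\xi_2+\zeta^\top\Pi\zeta$ commutes with translations along $g$ and leaves $\xi_1$ unchanged. It turns these equations into those with $S_1'=S_1-\Pi$ and $S_2'=S_2+\Pi+F\Pi+\Pi F$, which are still positive definite. By \eqref{eq:law} the two signals have the same law.

Let $*$ again be the quadratic part of the Riccati field. Both systems are observable, since $g$ and $Mg$ span the $\zeta$-plane and the squares of its unit vectors span the $\xi$-plane. Both are reachable, since on a null ideal one finds successively $\xi_1=0$, $\xi_2=0$ and $\zeta=0$. A linear isomorphism would fix $g$ and $Mg$, and hence every point of the $\zeta$-plane. But the product of the two unit vectors of that plane is zero in the first system and nonzero in the second. So Theorem~\ref{thm:iso} fails for such models.
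\end{example}

\begin{example}[\textbf{aliasing}]
Take $p=1$, $q=2$, $b>0$, $K=0$, $S_0=0$, $S_1=\diag(1,1)$, $Y=z^{(1)}$ and $F=\bigl(\begin{smallmatrix}-1&\omega\\-\omega&-1\end{smallmatrix}\bigr)$ with $\omega>0$. This system is minimal. Replacing $\omega$ by $\omega+2\pi/\delta$ changes neither $\zeta$ at the observation times nor $\zeta^\top S_1\zeta$ between them. So the law of the observations is unchanged, although the eigenvalues differ. As in the Gaussian case \cite{Phillips}, some condition like \eqref{eq:sampling} is needed.
\end{example}

\begin{example}[\textbf{order of the moments}]
Let $q=0$, $B=-\mathrm{Id}$ and $Y=\sum_ia_ix^{(i)}$. By \eqref{eq:law}, the joint cumulants of order $r$ depend on the parameters only through $\sum_ib_ia_i^r$. Given $0<a_1<\dots<a_{2d}$, the Vandermonde system $\sum_i\beta_ia_i^r=0$, $r=1,\dots,2d-1$, has a solution with strictly alternating signs. Its positive and negative parts define two minimal models with $d$ factors. They are not isomorphic, but all their moments of order below $2d$ agree. Hence $n\ge2d$ in Theorem~\ref{thm:discrete}.
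\end{example}

\section{Conclusion}\label{sec:conclusion}

We have classified the stationary, mean reverting affine diffusions on $\R_+^p\times\R^q$, with nonzero volatility in each nonnegative factor, that generate a given signal. The minimal square root part is unique up to isomorphism, and the remaining ambiguity is the Gaussian one. Identifiability of a given specification thereby becomes a question about its coefficients. Under the sampling condition, with Gaussian noise and a compact parameter set, the exact posterior learns everything that is identified. We have not treated jumps, other state spaces or rates of convergence, and we have no explicit upper bound for the order $n$ of the moments.

\appendix

\section{Affine diffusions}

\subsection{Admissibility and the normal form}\label{app:normal}

An affine diffusion on $\R_+^p\times\R^q$ has an affine drift and a diffusion matrix $a_0+\sum_{i=1}^px^{(i)}a_i$ with positive semidefinite $a_i$. The admissibility conditions \cite{DFS,FM} are as follows. The drift of $x$ is $b+Bx$, with $b$ and the off-diagonal entries of $B$ nonnegative. The matrix $a_0$ involves only the coordinates of $z$, and $a_i$ involves only $x^{(i)}$ and $z$. Existence and pathwise uniqueness for \eqref{eq:x} are shown in \cite[Section 8]{FM}, and \eqref{eq:z} is linear given $x$.

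Mean reversion means that the eigenvalues of the drift matrix have negative real part. Nonzero volatility means that $(a_i)_{ii}>0$ for $i=1,\dots,p$. Let $c_i\in\R^q$ be the $z$-part of the $i$-th column of $a_i$. Replacing $z$ by $z-\sum_ix^{(i)}c_i/(a_i)_{ii}$ removes the covariation between $x$ and $z$. Next multiply $x^{(i)}$ by $2/(a_i)_{ii}$. Finally, translate $z$ to remove its constant drift, which is possible because $F$ is invertible. The result has the generator of \eqref{eq:x}--\eqref{eq:z}.

\subsection{Transform formula and the stationary law}\label{app:transform}

By \cite[Theorem 3.3]{FM}, if $\psi$ is real and $\Psi_s(\psi)$ exists for $0\le s\le t$, then
\begin{equation}\label{eq:transform}
\E\bigl[\e^{\psi^\top X_t}\mid X_0\bigr]=\exp\Bigl(\int_0^t\varphi(\Psi_s(\psi))\,\ud s+\Psi_t(\psi)^\top X_0\Bigr).
\end{equation}
Zero is an exponentially stable equilibrium of $f$. So $|\Psi_t(\psi)|\le C\e^{-ct}|\psi|$ on a complex neighborhood of zero, uniformly over compact sets of parameters. The integral in \eqref{eq:Lambda} therefore defines an analytic function there. By \eqref{eq:transform}, for every starting point the moment generating function of $X_t$ converges near zero to the exponential of this integral. Hence $X_t$ converges in law to a limit that does not depend on the starting point. By the Feller property, this limit is the unique invariant law, both for $X$ and for the sampled chain; see also \cite{GK}. The second identity in \eqref{eq:Lambda} follows by differentiating $\Lambda(\Psi_t(\psi))$ at $t=0$.

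\end{document}
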